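\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fam}{\mathfrak{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Decentralized Reachability via Branched Transport]{Decentralized Reachability for Dissipative Multi-Agent Systems via Branched Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online abstractions of forward complete multi-agent systems discretize each agent's reachable set over a finite horizon. We ask when these sets can be bounded independently of the number of agents, and approximated from information of bounded depth in the network graph. We consider the worst case over single integrator networks of bounded degree whose couplings exchange or dissipate the quadratic energy and grow with order $p>1$. For $p\ne3$ and every graph, we bound the largest reachable set from above and below by the same branched transport quantity. This gives a necessary and sufficient condition for decentralization. For graphs of uniform $d$-dimensional growth and all $p>1$, the condition is $d(p-1)\le2$. Below this threshold, we determine the required depth on grids up to a power of a logarithm, for couplings whose Lipschitz constants grow with order $p-1$. Above it, decentralization fails even for identical agents with lossless couplings, for instance quadratic ones on three-dimensional grids.
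\end{abstract}

\maketitle

\section{Introduction}

Finite abstractions allow high level plans for a continuous system to be synthesized algorithmically. For large networks, they are useful mainly when each agent can build its own model, of a size which does not grow with the network. Compositional constructions usually rely on small gain or dissipativity conditions \cite{PPD,ZA}. Boskos and Dimarogonas \cite{BD,BD20} proposed an online construction which needs only forward completeness. It discretizes an overapproximation of each agent's reachable set over a horizon $[0,T]$. The overapproximations are taken as given, and their existence is deduced from a bound on the state of the whole network. Two problems are left open in \cite[Section 6]{BD}: to compute them in a decentralized way, and to quantify the depth of network information which a given horizon requires.

For globally Lipschitz couplings, influence decays factorially with distance, so a depth linear in $T$ suffices; see \cite{MPPT} and \cite[Proposition 3.10]{BDdeg} for estimates of this type. The difficulty lies in the superlinear couplings which forward completeness is meant to admit. A forward complete finite dimensional system with bounded inputs has bounded reachable sets \cite{LSW}, but this fails for infinite networks \cite{MW,BM26}. The closest positive results come from statistical mechanics, where the dynamics of infinite systems are constructed from local energy estimates \cite{FD,LLL}. In particular, Butt\`a and Marchioro \cite{BuMa} treat anharmonic crystals on $\mathbb{Z}^d$ with potentials of degree $2\sigma$ when $d(\sigma-1)/\sigma<2$. These are sufficient conditions, in which the geometry enters through the volume of balls.

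In this paper we address both problems for networks whose agents exchange the energy $|x_i|^2$ with their neighbors through couplings of growth order $p>1$. Every such network is forward complete. However, a large amount of energy travels faster than a small one, so the energy of many agents may be gathered at one of them. We measure this possibility by the largest size $K_o(\lambda)$ of a tree, rooted at the agent $o$, which can be drained in time $\lambda$ if $k$ units move together at speed $k^{(p-1)/2}$. Suppose that no energy is produced, and let $\rho$ bound the initial states and the displacement due to the inputs. For $p\ne3$, large $\rho$ and $\lambda=\rho^{p-1}T\ge1$, we prove on every graph of bounded degree that
\[
\tfrac{1}{3}\rho\,K_o(c\lambda)^{1/2}\;\le\;\text{worst case radius of the reachable set of $o$}\;\le\;10\rho\,K_o(C\lambda)^{1/2}
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). In the network which gives the lower bound, every admissible input leads to such a state, so not even a centralized controller can avoid it.

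It follows that, for $p\ne3$, a family of graphs admits a finite information depth for all horizons and all networks of the class exactly when $K_o(\lambda)$ is bounded over the family for each $\lambda$ (Theorem \ref{thm:criterion}). For families of uniform $d$-dimensional growth and all $p>1$, this happens exactly when $d(p-1)\le2$ (Theorem \ref{thm:dimension}). Below the threshold, for grids and Lipschitz constants of growth order $p-1$, the depth is $\lambda^{2/(2-d(p-1))}$ up to a power of $\log\lambda$. Above it, identical agents on a grid with lossless couplings, which are polynomial for integer $p$, can start from rest and drive one agent to distance of order $\sqrt N$ in a time independent of their number $N$ (Theorem \ref{thm:grid}). All these statements concern the worst case over a class of couplings. The case $p=3$ on general graphs is not settled.

The upper bound uses the value of a branched transport problem \cite{Gi,Xia} as a Lyapunov function. Its gradient is a discrete version of the landscape function of Santambrogio \cite{Sa}, and we adapt first variation arguments from \cite{Sa,PSX}. On $d$-dimensional graphs, the sufficiency of $d(p-1)\le2$ is within reach of the methods of \cite{FD,BuMa}. The new points are the necessity of this condition and the criterion for arbitrary graphs, which differs from the classical volume condition (Remark \ref{rem:comb}). The polynomial example follows the idea of Tao \cite{Tao} of assembling lossless gates into an accelerating cascade, and one of its two gates is the two-particle Toda system in the variables of Flaschka \cite{Fl}.

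Section 2 fixes the notation and Section 3 formulates the problem. The Lyapunov function is constructed in Section 4 and the worst case couplings in Section 5. Section 6 derives the criterion and the tradeoffs between horizon and depth, and Section 7 concludes.

\section{Preliminaries and Notation}

We write $|\cdot|$ for both the Euclidean norm and cardinality, and $B(R)$ for the closed ball of radius $R$ about $0\in\mathbb{R}^n$. Throughout, we fix $\Delta\ge2$ and $p>1$, and set
\[
\alpha:=(p-1)/2 .
\]
The relation $A\lesssim A'$ means $A\le CA'$, and $A\asymp A'$ means $A\lesssim A'\lesssim A$. The implied constants may depend on $p$, $\Delta$, the coupling constant $L$ of Section 3 and the family of graphs under consideration, but on nothing else.

A \textit{graph} $\G$ is always finite, connected and undirected, with degrees at most $\Delta$. Its vertex set $\N$ consists of $N$ agents. We denote by $\N_i$ the set of neighbors of $i$, by $\dist$ the graph distance, and by $\N_i^r$ the set of agents within distance $r$ of $i$. At most $\Delta^r$ agents lie at distance exactly $r$ from $i$.

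A \textit{tree rooted at $o$} is a subtree $\T$ of $\G$ which contains $o$; the empty tree is also allowed. For $i\in\T$, we denote by $[i,o]$ the set of vertices on the path of $\T$ from $i$ to $o$, endpoints included. The set $\T_i$ consists of $i$ and its descendants.

\begin{dfn}
The \textit{gathering time} of a tree $\T$ rooted at $o$ and the \textit{gathering profile} of $o$ are
\[
\tau(\T):=\max_{i\in\T}\sum_{k\in[i,o]}|\T_k|^{-\alpha},\qquad K_o(\lambda):=\max\{|\T|:\tau(\T)\le\lambda\},
\]
where $\tau(\emptyset):=0$. For a family $\Fam$ of graphs, $K(\lambda)$ is the supremum of $K_o(\lambda)$ over all graphs of $\Fam$ and all their agents $o$.
\end{dfn}

\begin{dfn}
A family $\Fam$ has \textit{dimension} $d\ge1$ if the diameters of its graphs are unbounded and $|\N_i^r|\asymp(r+1)^d$ for all its graphs $\G$, all agents $i$ and $0\le r\le\operatorname{diam}\G$.
\end{dfn}

The basic example is the family of \textit{grids} $\{0,\ldots,s-1\}^d$, $s\ge1$, with nearest neighbor edges and $\Delta=2d$.

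\section{Localization of the Agents' Reach Sets}

As in \cite{BD}, the agents obey
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\mathbf{x}_j)+v_i,\qquad x_i(0)=X_{i0}\in\mathbb{R}^n,\qquad i\in\N .
\end{equation}
Here $\mathbf{x}_j$ collects the states of the neighbors of $i$, and the free inputs are measurable with $|v_i(t)|\le v_{\max}(i)$. A \textit{network} consists of a graph, a dimension $n$, feedback terms $f_i$, initial states and input bounds. We denote by $\R_o(t)$ the exact reachable set of agent $o$ at time $t$, over all inputs of all agents, and put $\R_o([0,T]):=\bigcup_{t\in[0,T]}\R_o(t)$.

Given parameters $\mu\ge0$, $L,q,T>0$ and $\rho\ge1$, a network is \textit{admissible} if the following hold.

\smallskip
\noindent\textit{(A1)} There are functions $J_{ij}=-J_{ji}$ of the state, $j\in\N_i$, such that
\begin{gather*}
2\langle x_i,f_i(x_i,\mathbf{x}_j)\rangle\le\mu(1+|x_i|^2)+\sum_{j\in\N_i}J_{ij},\\
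|J_{ij}|\le L\big((1+|x_i|^2)^{1+\alpha}+(1+|x_j|^2)^{1+\alpha}\big).
\end{gather*}

\noindent\textit{(A2)} We have $|f_i(0)|\le L$. For each $R\ge1$ and all arguments with components in $B(R)$,
\[
|f_i(x_i,\mathbf{x}_j)-f_i(y_i,\mathbf{y}_j)|\le LR^q\max_{k\in\N_i^1}|x_k-y_k| .
\]

\noindent\textit{(A3)} We have $|X_{i0}|\le\rho$ and $v_{\max}(i)T\le\rho$ for all $i$.

\smallskip
Summation of (A1) over $i$ cancels the fluxes $J_{ij}$, so admissible networks are forward complete. As an example, let $f_i=\sum_{j\in\N_i}f_{ij}(x_i,x_j)$, where the $f_{ij}$ are polynomials of degree at most $p$ with bounded coefficients and $\langle x_i,f_{ij}\rangle+\langle x_j,f_{ji}\rangle\le0$. Then (A1) and (A2) hold with $\mu=0$, $q=p-1$ and $J_{ij}=\langle x_i,f_{ij}\rangle-\langle x_j,f_{ji}\rangle$. We call the couplings \textit{lossless} if $\sum_i\langle x_i,f_i\rangle=0$.

\begin{dfn}
Fix the parameters and a family $\Fam$, and consider all admissible networks on graphs of $\Fam$.

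\noindent\textit{(i)} The \textit{reach radius} $R^*\in[\rho,\infty]$ is the supremum of $|x|$ over all these networks, all agents $o$ and all $x\in\R_o([0,T])$.

\noindent\textit{(ii)} Two networks \textit{agree to depth $m$ at $o$} if, after relabeling, the agents of $\N_o^m$ have the same neighbors, feedback terms, initial states and input bounds in both. For $\varepsilon\in(0,1]$, the \textit{information depth} $m^*(\varepsilon)$ is the least $m$ such that agreement to depth $m$ at $o$ forces the two sets $\R_o(t)$ to be within Hausdorff distance $\varepsilon$ for all $t\in[0,T]$. If there is no such $m$, then $m^*(\varepsilon):=\infty$. We write $m^*:=m^*(1)$.
\end{dfn}

No procedure which uses a depth smaller than $m^*(\varepsilon)$ can always approximate $\R_o(t)$ within $\varepsilon/2$. In the other direction, once the reach radius is known to be finite, the standard iteration of \cite{MPPT,BDdeg} provides a decentralized procedure.

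\begin{lemma}\label{lemma:depth}
If $R^*\le R<\infty$, then $m^*(\varepsilon)\le e^2LTR^q+\log(4R/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $m$ be the integer part of the right hand side, and let $\pi$ be the projection onto $B(R)$, applied to each agent separately. Consider the local model
\begin{equation}\label{local}
\dot\xi_i=f_i(\pi\xi_i,\pi\boldsymbol{\xi}_j)+v_i,\quad\xi_i(0)=X_{i0},\quad i\in\N_o^m;\qquad\xi_i\equiv0,\quad i\notin\N_o^m .
\end{equation}
Apply the same inputs to \eqref{system} and \eqref{local}, and put $\delta_r(t):=\max_{i\in\N_o^r}|x_i(t)-\pi\xi_i(t)|$. Then $\delta_{m+1}\le2R$. Since $\pi x_i=x_i$ and $\pi$ is nonexpansive, (A2) gives $\delta_r(t)\le LR^q\int_0^t\delta_{r+1}$ for $r\le m$. Hence
\[
\delta_0(t)\le2R\frac{(LTR^q)^{m+1}}{(m+1)!}\le2Re^{-(m+1)}\le\varepsilon/2 .
\]
Two networks which agree to depth $m$ at $o$ have the same local model, and the claim follows.
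\end{proof}

In particular, the set of values of $\pi\xi_o(t)$, inflated by $B(\varepsilon/2)$, is an overapproximation of $\R_o(t)$ with error at most $\varepsilon$. The problem is therefore to bound $R^*$. For this purpose we set $\bar\rho:=\rho e^{\mu T/2}$ and define, along a solution, the normalized energies
\begin{equation}\label{energy}
E_i(t):=\frac{e^{(\mu+1/T)(T-t)}\,(\rho^2+|x_i(t)|^2)}{4e\bar\rho^2},\qquad t\in[0,T].
\end{equation}
By (A3), $2|x_i||v_i|\le(\rho^2+|x_i|^2)/T$. Thus (A1) gives, for almost all $t$,
\begin{equation}\label{balance}
E_i(0)\le\tfrac12,\qquad\dot E_i\le\sum_{j\in\N_i}\bar J_{ij},\qquad|\bar J_{ij}|\le\bar L\,(E_i^{1+\alpha}+E_j^{1+\alpha}),
\end{equation}
where $\bar J_{ij}=-\bar J_{ji}$ are the rescaled fluxes and $\bar L:=L(4e\bar\rho^2)^\alpha$.

\section{Design of the Lyapunov Function}

In this section we fix a graph and an agent $o$. Up to Theorem \ref{thm:upper} we assume that $0<\alpha<1$ and put $\beta:=1-\alpha$. Consider masses $F=(F_i)_{i\in\N}$ with $F_i>0$ and a price $\lambda>0$. For a tree $\T$ rooted at $o$, define the \textit{loads} $\theta_i:=\sum_{k\in\T_i}F_k$ and
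\[
\Psi_\T(\lambda,F):=\lambda\theta_o-\sum_{i\in\T}\theta_i^\beta,\qquad\Psi(\lambda,F):=\max_\T\Psi_\T(\lambda,F),
\]
with $\Psi_\emptyset:=0$. Thus $\Psi$ is the best profit from bringing mass to $o$, when moving a load $\theta$ through one vertex costs $\theta^\beta$.

It is convenient to allow more general competitors. A \textit{routing} consists of a set $S\subset\N$ and, for each $k\in S$, a connected set of vertices $\Gamma_k$ which contains $k$ and $o$. Its loads are $\Theta_i:=\sum_{k\in S:\,i\in\Gamma_k}F_k$ and its profit is $\lambda\sum_{k\in S}F_k-\sum_i\Theta_i^\beta$.

\begin{lemma}\label{lemma:routing}
The profit of every routing is at most $\Psi(\lambda,F)$.
\end{lemma}

\begin{proof}
We may assume that $S\ne\emptyset$. Give each vertex $i$ of $U:=\bigcup_k\Gamma_k$ the length $\omega_i:=\beta\Theta_i^{-\alpha}$. By concavity, $s^\beta\le\alpha\Theta_i^\beta+\omega_is$ for all $s\ge0$. Let $z_k$ be the least length of a path in $U$ from $k$ to $o$, endpoints included. Let $\T$ be the part of a shortest path tree of $U$ on which $z_k\le\lambda$. Its loads satisfy $\sum_{i\in\T}\omega_i\theta_i=\sum_{k\in\T}F_kz_k$, and so
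\[
\Psi_\T+\alpha\sum_i\Theta_i^\beta\ge\sum_{k\in U}F_k\max\{\lambda-z_k,0\}\ge\sum_{k\in S}F_k\Big(\lambda-\sum_{i\in\Gamma_k}\omega_i\Big).
\]
The last expression equals $\lambda\sum_{k\in S}F_k-\beta\sum_i\Theta_i^\beta$. Since $\alpha+\beta=1$, the result follows.
\end{proof}

The gradient of $\Psi_\T$ with respect to $F$ is
\[
\phi_i:=\lambda-\beta\sum_{k\in[i,o]}\theta_k^{-\alpha}\quad(i\in\T),\qquad\phi_i:=0\quad(i\notin\T).
\]
The next lemma shows that for an optimal tree this gradient varies slowly where the mass is large, which is where large fluxes can occur.

\begin{lemma}\label{lemma:gradient}
Suppose that a nonempty tree $\T$ attains $\Psi(\lambda,F)$. Then the following hold.

\noindent\textit{(i)} $\phi_i\ge\alpha\theta_i^{-\alpha}$ for all $i\in\T$.

\noindent\textit{(ii)} $\phi_i-\phi_k\le\dist(i,k)F_k^{-\alpha}$ for all $i,k\in\N$.

\noindent\textit{(iii)} $\sum_{i\in\T}\phi_i^{-1/\alpha}\le C_\alpha\theta_o$, where $C_\alpha:=\sum_{h\ge0}(\alpha+\beta h)^{-1/\alpha}<\infty$.
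\end{lemma}

\begin{proof}[Proof of (i)]
Delete $\T_i$ from the tree. By concavity, the cost at each proper ancestor $k$ of $i$ drops by at least $\beta\theta_i\theta_k^{-\alpha}$. The profit therefore changes by at least
\[
-\lambda\theta_i+\theta_i^\beta+\beta\theta_i\sum_{k\in[i,o]\setminus\{i\}}\theta_k^{-\alpha}=-\theta_i\phi_i+\alpha\theta_i^\beta .
\]
By optimality, this quantity is nonpositive.

\noindent\textit{Proof of (ii).} Since $\phi\ge0$, we may assume that $i\in\T$. Let $Q$ consist of the $r:=\dist(i,k)$ vertices other than $i$ on a shortest path from $k$ to $i$. Route the mass of $k$ through $Q\cup[i,o]$, and all other masses of $\T$ along the tree. Put $\theta:=0$ outside $\T$, and $[k,o]:=\emptyset$ if $k\notin\T$. The new loads are at most $\tilde\theta+F_k1_Q$, where
\[
\tilde\theta:=\theta+F_k(1_{[i,o]}-1_{[k,o]})\ge0
\]
is supported in $\T$. By subadditivity, the new cost is at most $\sum_{j\in\T}\tilde\theta_j^\beta+rF_k^\beta$. We bound each $\tilde\theta_j^\beta$ by the tangent at $\theta_j$, and find that the new profit is at least $\Psi+F_k(\phi_i-\phi_k)-rF_k^\beta$. Lemma \ref{lemma:routing} gives the claim.

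\noindent\textit{Proof of (iii).} Let $h_i$ be the number of edges of a longest descending path from $i$. All loads on this path are at most $\theta_i$. Applying (i) at its last vertex, we obtain $\phi_i\ge(\alpha+\beta h_i)\theta_i^{-\alpha}$, that is, $\phi_i^{-1/\alpha}\le(\alpha+\beta h_i)^{-1/\alpha}\theta_i$. The sets $\T_i$ with the same value of $h_i$ are disjoint, so their loads add up to at most $\theta_o$. Summation over this value completes the proof.
\end{proof}

If all $F_i\le1$, then $\theta_k\le|\T_k|$, and the positivity of $\phi$ on an optimal tree gives $\tau(\T)\le\lambda/\beta$. Consequently,
\begin{equation}\label{Psi:K}
\Psi(\lambda,F)\le\lambda K_o(\lambda/\beta)\qquad\text{whenever }\max_iF_i\le1 .
\end{equation}

Part (ii) of the lemma controls $|\phi_i-\phi_k|$ only through the smaller of the two masses, whereas the flux is governed by the larger one. We therefore apply $\Psi$ to a smoothed energy. Let
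\[
\gamma:=(2\Delta)^{-1/\beta},\qquad P_{ik}:=\frac{\gamma^{\dist(i,k)}}{\sum_{j\in\N}\gamma^{\dist(j,k)}},\qquad F_i(t):=\sum_kP_{ik}E_k(t).
\]
Since $\Delta\gamma\le\Delta\gamma^\beta=1/2$, the denominators lie in $[1,2]$. Hence
\begin{equation}\label{kernel}
\sum_iP_{ik}=1,\qquad\sum_kP_{ik}\le2,\qquad F_i\ge\tfrac12\gamma^{\dist(i,k)}E_k .
\end{equation}

\begin{prop}\label{prop:lyapunov}
There is $C_1=C_1(p,\Delta)$ with the following property. Let $E_i$ be positive absolutely continuous functions which satisfy \eqref{balance}, and let $\lambda(t)>0$ satisfy $\dot\lambda=-C_1\bar L$. Then $t\mapsto\Psi(\lambda(t),F(t))$ is nonincreasing.
\end{prop}

\begin{proof}
The function is a maximum of finitely many absolutely continuous functions. At almost every $t$, its derivative is thus that of $\Psi_\T$ for any tree $\T$ which is optimal at $t$. We may assume that $\T\ne\emptyset$. Put $\psi_k:=\sum_iP_{ik}\phi_i\ge0$. By \eqref{balance} and the antisymmetry of the fluxes,
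\[
\frac{d}{dt}\Psi_\T=\dot\lambda\theta_o+\sum_k\psi_k\dot E_k\le\dot\lambda\theta_o+\bar L\sum_kE_k^{1+\alpha}\sum_{j\in\N_k}|\psi_k-\psi_j| .
\]
For $j\in\N_k$ we have $\psi_k-\psi_j=\sum_i(P_{ik}-P_{ij})(\phi_i-\phi_k)$ and $|P_{ik}-P_{ij}|\le\gamma^{\dist(i,k)-1}$. Therefore
\begin{equation}\label{derivative}
\frac{d}{dt}\Psi_\T\le\dot\lambda\theta_o+\frac{\bar L\Delta}{\gamma}\sum_kE_k^{1+\alpha}D_k,\qquad D_k:=\sum_i\gamma^{\dist(i,k)}|\phi_i-\phi_k| .
\end{equation}
It remains to bound the last sum by a multiple of $\theta_o$.

\noindent\textit{STEP 1: Agents in the tree.} If $\dist(i,k)=r$, then Lemma \ref{lemma:gradient}(ii) and \eqref{kernel} give
\[
|\phi_i-\phi_k|\le r\min\{F_i,F_k\}^{-\alpha}\le2r\gamma^{-\alpha r}E_k^{-\alpha}.
\]
Hence $D_k\le2E_k^{-\alpha}\sum_{r\ge1}r(\Delta\gamma^\beta)^r=4E_k^{-\alpha}$. Since $E_k\le2F_k$,
\[
\sum_{k\in\T}E_k^{1+\alpha}D_k\le4\sum_{k\in\T}E_k\le8\theta_o .
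\]

\noindent\textit{STEP 2: Agents outside the tree.} If $k\notin\T$, then $\phi_k=0$ and only agents $i\in\T$ contribute to $D_k$. For such an $i$ at distance $r$ from $k$, Lemma \ref{lemma:gradient}(ii) gives $E_k\le2F_k\le2(r/\phi_i)^{1/\alpha}$. Thus $E_k^{1+\alpha}\phi_i\le4r^{1+1/\alpha}\phi_i^{-1/\alpha}$. We sum first over $k$ and then use Lemma \ref{lemma:gradient}(iii):
\[
\sum_{k\notin\T}E_k^{1+\alpha}D_k\le4\sum_{i\in\T}\phi_i^{-1/\alpha}\sum_{r\ge1}r^{1+1/\alpha}2^{-r}\le4C_\alpha\theta_o\sum_{r\ge1}r^{1+1/\alpha}2^{-r}.
\]
By the two steps, the right hand side of \eqref{derivative} is nonpositive for a sufficiently large $C_1$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $p>1$, $p\ne3$. There is $C=C(p,\Delta)$ such that, for every admissible network and every agent $o$,
\[
\R_o([0,T])\subset B\Big(10\bar\rho\,K_o\big(C+CL\bar\rho^{\,p-1}T\big)^{1/2}\Big),\qquad\bar\rho=\rho e^{\mu T/2}.
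\]
\end{thm}

\begin{proof}
Let $p<3$, and take the energies \eqref{energy}. Set $\Lambda:=2+C_1\bar LT$, $\lambda(t):=2\Lambda-C_1\bar Lt\ge\Lambda$ and $\kappa:=K_o(2\Lambda/\beta)\ge1$. By \eqref{balance} and \eqref{kernel}, $F_i(0)\le1$. The tree $\{o\}$, Proposition \ref{prop:lyapunov} and \eqref{Psi:K} give
\[
\Lambda F_o(t)-F_o(t)^\beta\le\Psi(\lambda(t),F(t))\le\Psi(2\Lambda,F(0))\le2\Lambda\kappa .
\]
If $F_o(t)\ge1$, the left hand side is at least $\Lambda F_o(t)/2$. In all cases, then, $F_o(t)\le4\kappa$ and $E_o(t)\le8\kappa$. It follows that $|x_o(t)|^2\le32e\bar\rho^2\kappa\le100\bar\rho^2\kappa$.

If $p>3$, the sizes $|\T_k|$ strictly increase towards the root, so every spanning tree has gathering time at most $C:=\sum_{h\ge1}h^{-\alpha}<\infty$. Thus $K_o(C)=N$, and the claim follows from $\sum_iE_i(t)\le N/2$.
\end{proof}

\section{Design of the Worst Case Couplings}

We next show that every tree can be drained in a time comparable to its gathering time. Below, $L_0=L_0(p,\Delta)$ denotes a sufficiently large constant, which serves for both constructions of this section.

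\begin{thm}\label{thm:lower}
Let $p>1$, $\rho\ge100$ and $T>0$. For every graph and every agent $o$ there is a network with $n=2$, smooth feedback terms and $v_{\max}(i)=1/T$, admissible with $\mu=0$, $L=L_0$ and $q=p$, such that for every choice of the inputs
\[
|x_o(T)|\ge\tfrac13\rho\,K_o\big(4^{-p-1}\rho^{p-1}T\big)^{1/2}.
\]
The feedback terms belong to a finite list which depends only on $p$ and $\Delta$.
\end{thm}

\begin{proof}
Let $\T$ be a tree which attains the profile in the statement; we may assume that it is nonempty. Agents outside $\T$ have $f_i=0$ and $X_{i0}=0$. Split each $i\in\T$ into two \textit{nodes} $i^-$ and $i^+$, and write $x_i=(y_{i^-},y_{i^+})$. The parent of $i^-$ is $i^+$. The parent of $i^+$ is $k^-$, where $k$ is the parent of $i$ in $\T$. The nodes form a tree with root $o^+$. We denote the parent and grandparent of a node $a$ by $a'$ and $a''$, and read $y_{a''}$ as $0$ if there is no grandparent.

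Fix a smooth $\sigma:\mathbb{R}\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $g_{o^+}:=h_{o^+}:=0$ and, for the other nodes,
\begin{align*}
g_a&:=\sigma(y_a-6)\,(1+y_a^2+y_{a'}^2)^\alpha\prod_{c:\,c'=a}\sigma(5-y_c),\\
h_a&:=\sigma(y_a-2)\,\sigma(9-y_a)\,(1+y_{a'}^2+y_{a''}^2)^\alpha .
\end{align*}
The dynamics are
\begin{equation}\label{tree:law}
\dot y_a=\sum_{c:\,c'=a}g_cy_c-g_ay_{a'}-h_a+v_a,\qquad y_a(0)=A:=\rho/2\ge50 .
\end{equation}
The term $g_a$ rotates the content of a node into its parent once its children are almost empty, and $h_a$ dissipates the small remainder.

Because of the splitting, each $f_i$ depends only on $i$ and its neighbors. We have $y_ah_a\ge0$, and the flux from a child $j$ into its parent $i$ is $J_{ij}=2g_{j^+}y_{j^+}y_{i^-}$. Hence (A1)--(A3) hold as stated. We now fix arbitrary inputs, and note that $\int_0^T|v_a|\le1$. A hitting time which does not occur in $[0,T]$ is set to $\infty$.

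\noindent\textit{STEP 1: Order of events.} The inflows $g_cy_c$ are nonnegative, and $g_a=h_a=0$ when $y_a\le2$. Hence $y_a\ge1$ throughout. For $a\ne o^+$, let $s_a$ be the first time at which all children $c$ of $a$ have $y_c\le5$, with $s_a=0$ for a leaf. Let $t_a$ be the first time at which $y_a\le7$. Before $s_a$ we have $g_a=0$, and therefore $y_a\ge A-1$ and $h_a=0$. It follows that $t_c\le s_a\le t_a$ for all children $c$ of $a$.

We claim that $a$ receives no inflow after $s_a$, that is,
\begin{equation}\label{no:inflow}
\dot y_a=-g_ay_{a'}-h_a+v_a\le v_a,\qquad t\ge s_a .
\end{equation}
This is clear for leaves. If it holds for the children $c$ of $a$, then $y_c\le6$ after $s_a$. Thus $g_c=0$ after $s_a$, which proves the claim by induction. From \eqref{no:inflow} we get $y_a\le8$ after $t_a$. Integrating \eqref{no:inflow} from the first time at which $y_a=9$, we also get $\int_0^Th_a\le9$, and so $\int_0^T2y_ah_a\le162$.

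\noindent\textit{STEP 2: The energy is retained.} Fix a node $b\ne o^+$. Let $n_b$ be the number of nodes in its subtree, and let $D$ consist of this subtree and $b'$. For $t<t_b$ we have $g_{b'}=h_{b'}=0$. Hence $Y:=\sum_{a\in D}y_a^2$ satisfies
\[
\dot Y\ge-\sum_{a\in D}2y_ah_a-\frac{Y+|D|}{T},\qquad\text{and so}\qquad Y(t)\ge\Big(\frac{A^2}{e}-163\Big)|D| .
\]
Let $r_b$ be the largest $t_c$ over the children of $b$, with $r_b=0$ for a leaf. After $r_b$, all proper descendants $a$ of $b$ have $y_a\le8$. Since $A^2/e-163-64\ge A^2/4$, we obtain
\begin{equation}\label{retained}
y_b^2+y_{b'}^2\ge A^2n_b/4,\qquad r_b\le t<t_b .
\end{equation}
For $b=o^-$, the estimate on $Y$ holds on all of $[0,T]$, with $|D|=2|\T|$. The same computation then gives
\begin{equation}\label{final}
y_{o^+}(T)^2\ge A^2|\T|/2=\rho^2|\T|/8\qquad\text{if }t_{o^-}\le T .
\end{equation}

\noindent\textit{STEP 3: Duration of a transfer.} Put $w_b:=(A^2n_b/4)^\alpha$ and assume that $r_b+8/w_b\le T$. We claim that $t_b\le r_b+8/w_b$. Otherwise, \eqref{retained} holds on $[r_b,r_b+8/w_b]$. On this interval, each child $c$ has $h_c\ge w_b$ as long as $3\le y_c\le8$. By \eqref{no:inflow}, $y_c\le3$ at some time not later than $r_b+6/w_b$, and $y_c\le4$ afterwards. On the remaining interval, of length $2/w_b$, we thus have $g_b\ge w_b$ and
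\[
\dot y_b\le-g_by_{b'}+v_b,\qquad\dot y_{b'}\ge g_by_b+v_{b'} .
\]
By \eqref{retained}, the angle $\vartheta:=\arctan(y_{b'}/y_b)\in(0,\pi/2)$ satisfies $\dot\vartheta\ge w_b-(|v_b|+|v_{b'}|)/25$ there. It increases by at least $2-2/25>\pi/2$, which is a contradiction.

Finally, $n_{i^\pm}\ge|\T_i|$ for each $i\in\T$. Hence the sum of $8/w_b$ along any path from a leaf to $o^-$ is at most
\[
16(A/2)^{-2\alpha}\tau(\T)=4^{p+1}\rho^{1-p}\tau(\T)\le T .
\]
Step 3 and induction from the leaves give $t_{o^-}\le T$, and \eqref{final} completes the proof.
\end{proof}

The couplings \eqref{tree:law} are adapted to a tree and contain cutoffs. On grids, both features can be removed by letting the free inputs schedule the transfers.

\begin{prop}\label{prop:grid}
Let $p>1$ and let $d\ge1$ be an integer. There are a constant $C_2$ and a translation invariant, pairwise, smooth and lossless coupling law on the $d$-dimensional grids, with $n=2d+1$, which have the following properties.

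\noindent\textit{(i)} The law satisfies (A1) and (A2) with $\mu=0$, $L=L_0$ and $q=p-1$. If $p$ is an integer, it is a homogeneous polynomial of degree $p$.

\noindent\textit{(ii)} Let $\rho\ge100$ and $T\ge1$, and consider the grid of side $2^k$ with $X_{i0}=0$ and $v_{\max}(i)=\rho/T$. If
\begin{equation}\label{grid:time}
C_2\sum_{r=0}^{k-1}\big(r+\log(\rho T)\big)2^{r(1-\alpha d)}\le\rho^{p-1}T,
\end{equation}
then some input drives the corner $o=0$ to $|x_o(T)|=\rho\sqrt N/2$.
\end{prop}

\begin{proof}[Proof of (i)]
The state of agent $i$ consists of a \textit{store} $y_i$ and \textit{triggers} $u_{i,l,\iota}$, where $1\le l\le d$ and $\iota\in\{1,2\}$. Let $\nu_1$ and $\nu_2$ be the unit vectors in the directions $(1,-1)$ and $(1,1-\sqrt2)$. Whenever $j=i-e_l$ belongs to the grid, write $\mathbf{y}=(y_i,y_j)$ and $u=u_{i,l,\iota}$. For both values of $\iota$, add
\begin{equation}\label{gate}
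-Wu^2\nu_\iota\ \text{ to }\ \dot{\mathbf{y}},\qquad W\langle\nu_\iota,\mathbf{y}\rangle u\ \text{ to }\ \dot u .
\end{equation}
Here $W:=(y_i+y_j)^{p-2}$ if $p$ is an integer, and $W:=(1+|\mathbf{y}|^2+u^2)^{(p-2)/2}$ otherwise. Each pair of terms \eqref{gate} preserves $|\mathbf{y}|^2+u^2$. The terms grow with order $p$ and their derivatives with order $p-1$, which proves (i).

\noindent\textit{Proof of (ii).} A trigger which is zero and receives no input stays at zero, and its terms \eqref{gate} vanish. We can therefore operate the edges separately.

\noindent\textit{STEP 1: One transfer.} Let $A\ge1$. Reflection in the line $\nu_1^\perp$ maps $(A,0)$ to $(0,A)$, and reflection in $\nu_2^\perp$ maps $(A,A)$ to $(0,\sqrt2A)$. We call these operations a \textit{move} and a \textit{merge}. We show that each can be executed exactly, with $u=0$ at both ends, by an input of size at most $1/T$ on $u$ alone, in time $\lesssim A^{1-p}\log(2AT)$.

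Put $z:=\langle\nu_\iota,\mathbf{y}\rangle$, whose initial value is $z_0\asymp A$. Let $\eta:=cA^{-p}/T$, with $c>0$ a small constant, so that $\eta\le z_0^2$. Apply the input $\eta W$. In the time variable $s$ with $ds=W\,dt$, we have
\[
z'=-u^2,\qquad u'=zu+\eta,\qquad(z,u)(0)=(z_0,0).
\]
Let $s_*$ be the first zero of $z$. Before $s_*$, the trigger $u$ is increasing, and the derivative of $(z^2+u^2)^{1/2}$ lies in $[0,\eta]$. Put $s_1:=(2/z_0)\log(1+z_0^2/\eta)$ and suppose that $s_1<s_*$. If $z(s_1)\ge z_0/2$, then $u'\ge z_0u/2+\eta$ on $[0,s_1]$, which gives $u(s_1)\ge2z_0$. Otherwise $u(s_1)^2\ge3z_0^2/4$. In both cases $z'\le-z_0^2/4$ on $[s_1,s_*)$. We conclude that
\[
s_*\le s_1+4/z_0,\qquad0\le u\le z_0+\eta s_*\le7z_0 .
\]
At $s_*$, reverse the sign of the input. The solution continues as $(z,u)(s_*+s)=(-z,u)(s_*-s)$, and reaches $(-z_0,0)$ at $2s_*$. This is the desired reflection. During the transfer, $\mathbf{y}$ stays on the segment between its initial and final values, so $W\asymp A^{p-2}$. Hence the input is at most $1/T$ for small $c$, and the elapsed time is $\lesssim A^{2-p}s_*\lesssim A^{1-p}\log(2AT)$.

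\noindent\textit{STEP 2: The schedule.} During $[0,T/2]$, use the inputs to raise every store to $\rho/2$. Then perform the rounds $(r,l)$, with $0\le r<k$ and $1\le l\le d$, in lexicographic order. Before round $(r,l)$, the nonzero stores are at the points whose first $l-1$ coordinates are divisible by $2^{r+1}$ and whose other coordinates are divisible by $2^r$. They all have the value $2^{(rd+l-1)/2}\rho/2$. Those whose $l$-th coordinate is an odd multiple of $2^r$ perform $2^r-1$ moves and one merge in the direction $-e_l$. They use disjoint segments, so this is done in parallel.

By Step 1, the round lasts $\lesssim\rho^{1-p}(r+\log(\rho T))2^{r(1-\alpha d)}$. For large $C_2$, condition \eqref{grid:time} ensures that all rounds fit into $[T/2,T]$. They end at an equilibrium with $y_o=2^{kd/2}\rho/2$.
\end{proof}

Both constructions also yield lower bounds on the information depth.

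\begin{lemma}\label{lemma:cut}
Consider a network of Theorem \ref{thm:lower} or Proposition \ref{prop:grid} on a graph of $\Fam$. Let $m^*$ correspond to its parameters, with any $L\ge L_0$. If $m^*<\infty$, then
\[
|x|\le3\rho\,|\N_o^{m^*+1}|^{1/2}\qquad\text{for all }x\in\R_o(T).
\]
\end{lemma}

\begin{proof}
Put $V:=\N_o^{m^*+1}$. Delete the exchange terms on the edges which leave $V$, namely the terms containing the corresponding $g_{j^+}$ in \eqref{tree:law}, or the corresponding terms \eqref{gate}. The new network is admissible and agrees with the old one to depth $m^*$ at $o$. No flux enters $V$, so the norm of $(x_i)_{i\in V}$ grows at rate at most $\rho|V|^{1/2}/T$. Hence the new reachable set of $o$ lies in $B(2\rho|V|^{1/2})$. The old one lies within distance $1$ of it.
\end{proof}

\section{Tradeoffs between Horizon and Information Depth}

We can now state the main result.

\begin{thm}\label{thm:criterion}
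Let $p>1$, $p\ne3$, and let $\Fam$ be any family of graphs with degrees at most $\Delta$. The following are equivalent.

\noindent\textit{(a)} $K(\lambda)<\infty$ for every $\lambda>0$.

\noindent\textit{(b)} $R^*<\infty$ for all values of $\mu,L,q,\rho,T$.

\noindent\textit{(c)} $m^*(\varepsilon)<\infty$ for all values of $\mu,L,q,\rho,T$ and $\varepsilon$.

\noindent If they hold, then with $C$ and $\bar\rho$ as in Theorem \ref{thm:upper},
\[
R^*\le R:=10\bar\rho\,K\big(C+CL\bar\rho^{\,p-1}T\big)^{1/2},\qquad m^*(\varepsilon)\le e^2LTR^q+\log(4R/\varepsilon).
\]
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) are also valid for $p=3$.
\end{thm}

\begin{proof}
Theorem \ref{thm:upper} gives (a)$\Rightarrow$(b) and Lemma \ref{lemma:depth} gives (b)$\Rightarrow$(c), together with the two bounds. Next, let $\mu=0$, $L\ge L_0$, $q=p$ and $\rho\ge100$. If $m^*<\infty$, then Theorem \ref{thm:lower} and Lemma \ref{lemma:cut} give, for every graph of $\Fam$ and every $o$,
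\begin{equation}\label{K:depth}
K_o\big(4^{-p-1}\rho^{p-1}T\big)\le81\,|\N_o^{m^*+1}|\le81\Delta^{m^*+2}.
\end{equation}
Since $T$ is arbitrary, (c) implies (a).
\end{proof}

\begin{rem}
The criterion decides whether the abstractions of \cite{BD} are scalable. By \cite[Theorem 5.1]{BD}, a discretization is well posed once the time step, and then the cell diameters, are below explicit thresholds. These depend only on the degrees, the input bounds, and the bounds and Lipschitz constants of the $f_i$ on inflations of the overapproximations. Under the conditions of Theorem \ref{thm:criterion}, every agent may use the interior of $B(R+1)$ as its overapproximation at all times in $[0,T]$. For fixed $n$ and a common positive input bound, (A2) then gives individual transition systems whose size is bounded independently of $N$. On the other hand, that theorem requires cells of diameter less than $2v_{\max}(i)T\le2\rho$, and $\R_o([0,T])$ is connected. If (a) fails, the number of cells is therefore unbounded over the networks of Theorem \ref{thm:lower}, for some fixed horizon.
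\end{rem}

\begin{rem}
A bound $k$ on the profile can be verified by local tests. If $\tau(\T)\le\lambda$ and $|\T|>k$, then a smallest subtree $\T_i$ with $|\T_i|>k$ satisfies $|\T_i|\le\Delta k+1$ and $\tau(\T_i)\le\lambda$. It thus suffices that each agent $i$ excludes such a tree rooted at itself, by inspecting $\N_i^{\Delta k}$.
\end{rem}

We next evaluate the profile for families of a given dimension. The lower bound uses the multiscale construction which is standard in branched transport \cite{Xia}.

\begin{lemma}\label{lemma:profile}
Let $\Fam$ have dimension $d$. For all sufficiently large $\lambda$, we have $K(\lambda)\asymp\lambda^{d/(1-\alpha d)}$ if $\alpha d<1$, $\log K(\lambda)\asymp\lambda$ if $\alpha d=1$, and $K(\lambda)=\infty$ if $\alpha d>1$.
\end{lemma}

\begin{proof}
Let a longest path from a leaf of $\T$ to the root have $H$ edges. The vertex $k$ which is $h$ steps from the leaf satisfies $\T_k\subset\N_k^h$. Thus $\tau(\T)\gtrsim\sum_{h=0}^H(h+1)^{-\alpha d}$ and $|\T|\lesssim(H+1)^d$, which gives the upper bounds.

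For the lower bounds, first let $\alpha<1$. Take $k\ge1$, a graph of diameter at least $2^k$, an agent $o$ and unit masses. Put $S_0:=S:=\N_o^{2^k}$ and $S_k:=\{o\}$. For $0<r<k$, let $S_r$ be a maximal subset of $S$ with mutual distances greater than $2^r$. Every point of $S$ is within distance $2^r$ of $S_r$. Comparing the volumes of disjoint balls, we also get $|S_r|\lesssim2^{-rd}|S|$.

Join each point of $S_r$ to a nearest point of $S_{r+1}$ by a shortest path, and route $S$ to $o$ by concatenating these paths. The paths of stage $r$ carry a total mass $|S|$. By subadditivity and concavity, the cost is at most
\[
\sum_{r<k}(2^{r+1}+1)|S_r|^\alpha|S|^\beta\le\lambda_k|S|,\qquad\lambda_k:=C'\sum_{r<k}2^{r(1-\alpha d)},
\]
for a constant $C'$. At the price $2\lambda_k$, the profit is at least $\lambda_k|S|$. Lemma \ref{lemma:routing} and \eqref{Psi:K} give $K_o(2\lambda_k/\beta)\ge|S|/2\gtrsim2^{kd}$, and the three lower bounds follow.

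Now let $\alpha\ge1$. If $d>1$, compare with an exponent in $(1/d,1)$, noting that $K$ is nondecreasing in $\alpha$. If $d=1$, use a path of $s$ agents rooted at one end, whose gathering time is $\sum_{h=1}^sh^{-\alpha}$.
\end{proof}

\begin{thm}\label{thm:dimension}
Let $\Fam$ have dimension $d$ and let $p>1$. Each of the properties (b) and (c) of Theorem \ref{thm:criterion} holds if and only if $d(p-1)\le2$. Moreover, fix $\mu=0$, $L\ge L_0$ and $q=p$. For all $\rho\ge100$ and $T\ge1$ such that $\lambda:=\rho^{p-1}T$ is sufficiently large, the following hold.

\noindent\textit{(i)} If $d(p-1)<2$, then $R^*\asymp\rho\,\lambda^{d/(2-d(p-1))}$.

\noindent\textit{(ii)} If $d(p-1)=2$, then $\log(R^*/\rho)\asymp\lambda$ and $\log m^*\asymp\lambda$.

\noindent\textit{(iii)} If $d(p-1)>2$, then $R^*=m^*=\infty$.
\end{thm}

\begin{proof}
The necessity of $d(p-1)\le2$, part (iii) and the lower bounds follow from Lemma \ref{lemma:profile}, Theorem \ref{thm:lower} and \eqref{K:depth}. For the lower bound on $m^*$ in (ii), we use $|\N_o^{m^*+1}|\lesssim(m^*+2)^d$. The upper bounds on $R^*$, and its finiteness for all parameters, follow from Theorem \ref{thm:upper} and Lemma \ref{lemma:profile}, unless $p=3$ and $d=1$.

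In this remaining case we use a weighted energy estimate in the manner of \cite{FD}. Put $M(t):=\max_iE_i(t)$ and $I(t):=\int_0^tM$. For $r\ge1$ and an agent $o$, let $Z:=\sum_ie^{-\dist(o,i)/r}E_i$. Then $Z(0)\lesssim r$, and \eqref{balance} with $\alpha=1$ gives $\dot Z\le2\Delta\bar LMZ/r$. Since $o$ is arbitrary,
\[
M(t)\lesssim r\exp(2\Delta\bar LI(t)/r)\qquad\text{for all }r\ge1,\ t\in[0,T].
\]
The choice $r=1+\bar LI(t)$ yields $M(t)\le C''(1+\bar LI(t))$ for a constant $C''$. By Gronwall's inequality, $M(t)\le C''e^{C''\bar Lt}$, which is the required bound.

Finally, Lemma \ref{lemma:depth} gives property (c). It also gives the upper bound on $m^*$ in (ii), since $\log(\rho T)\lesssim\log\lambda$.
\end{proof}

The last result concerns the exponent $q=p-1$, which is the one of polynomial couplings.

\begin{thm}\label{thm:grid}
Let $\Fam$ be the family of $d$-dimensional grids, let $p>1$, and fix $\mu=0$, $L\ge L_0$ and $q=p-1$. For all $\rho\ge100$ and $T\ge1$ such that $\lambda:=\rho^{p-1}T$ is sufficiently large, the following hold.

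\noindent\textit{(i)} If $d(p-1)<2$, then
\[
(\lambda/\log\lambda)^{2/(2-d(p-1))}\lesssim m^*\lesssim\lambda^{2/(2-d(p-1))}.
\]

\noindent\textit{(ii)} If $d(p-1)>2$, then $R^*=m^*=\infty$. Indeed, on every grid of side $2^k$, the network of Proposition \ref{prop:grid} can be driven from rest to $|x_o(T)|=\rho\sqrt N/2$.
\end{thm}

\begin{proof}[Proof of (i)]
Theorem \ref{thm:upper} and Lemma \ref{lemma:profile} give $R^*\lesssim\rho\lambda^{d/(2-2\alpha d)}$. Hence $T(R^*)^{p-1}\lesssim\lambda^{1/(1-\alpha d)}$ and $\log R^*\lesssim\log\lambda$, and the upper bound follows from Lemma \ref{lemma:depth}. Since $\log(\rho T)\lesssim\log\lambda$, condition \eqref{grid:time} holds for some $k$ with $2^{k(1-\alpha d)}\asymp\lambda/\log\lambda$. The corner satisfies $|\N_o^{m^*+1}|\le(m^*+2)^d$, so Lemma \ref{lemma:cut} gives $2^{kd}\le36(m^*+2)^d$. This is the lower bound.

\noindent\textit{Proof of (ii).} The left hand side of \eqref{grid:time} is $\lesssim\log\lambda$, uniformly in $k$. Thus Proposition \ref{prop:grid} applies to every $k$, and Lemma \ref{lemma:cut} excludes a finite $m^*$.
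\end{proof}

For agents which start from rest and have unit input bounds, we may take $\rho=T$, so that $\lambda=T^p$. With quadratic lossless couplings, the worst case depth on a line is then $T^4$, up to a factor $\log^2T$. On planar grids it is finite for every horizon. On three-dimensional grids no finite depth suffices beyond a fixed horizon. In the last case, one agent can collect a quarter of the largest energy $NT^2$ which the inputs can supply to the entire network.

\begin{rem}\label{rem:comb}
The criterion is not determined by the maximal volume of balls. Consider the combs obtained from the square grids by keeping the vertical edges and only the bottom row of horizontal edges. In both families, the largest balls of radius $r$ have volume $\asymp(r+1)^2$. Let $2<p<3$, so that the square grids violate (a). In a comb, let $\tau(\T)\le\lambda$. A tooth which does not contain the root, and has $s$ agents of $\T$ above the bottom row, contributes $\sum_{h\le s}h^{-\alpha}\ge s^{1-\alpha}$ to the gathering time. Thus $s\le\lambda^{1/(1-\alpha)}$. Balls in $\T$ therefore grow at most linearly, with a constant which depends only on $\lambda$ and $p$. The first paragraph of the proof of Lemma \ref{lemma:profile} then bounds $|\T|$. Hence the combs satisfy (a).
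\end{rem}

\section{Conclusions and Future Work}

Forward completeness does not suffice for decentralized online abstractions, even when the agents are identical and their couplings are quadratic and lossless. For couplings with a local energy balance and growth order $p\ne3$, the missing hypothesis is, in the worst case, exactly the finiteness of the gathering profile of the graphs. The profile gives overapproximations which are independent of the network size, and a depth from which they can be refined to any accuracy.

Two questions remain within this class. For $p=3$ we have shown that the criterion is necessary on all families of graphs, but we have proved its sufficiency only for families which have a dimension. It is also open whether the logarithm in Theorem \ref{thm:grid}(i) can be removed. Beyond this class, Proposition \ref{prop:lyapunov} applies to any local energies which satisfy \eqref{balance}. It would be interesting to know whether matching lower bounds hold for couplings with additional structure, such as mechanical ones.

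\end{document}
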